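\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\OU}{\mathcal L}
\newcommand{\tp}{\tilde p}
\newcommand{\tPsi}{\tilde\Psi}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The cost of noise correction from a single noise level\\ and the optimality of half-denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denoising score matching learns the score function of data to which Gaussian noise of variance $\sigma^2$ has been added. Half-denoising cancels the leading term of the resulting bias without a second noise level. Here, we ask what it costs to remove the rest. We give an algorithm that reaches any accuracy, and lower bounds for all adaptive algorithms that evaluate the \emph{exact} noisy-data score. If the score of the data is bounded by $G$ and the dimension $d$ is large, total variation error $\eps$ takes $\exp(\tilde\Theta(\sigma^2G^2/\eps^2))$ evaluations, up to a factor polynomial in $d/\eps$. If the score is $L$-Lipschitz, the exponent is at least $\min(d,L\sigma^2\sqrt d/\eps)$ up to logarithms, already for strongly log-concave targets of condition number two. Our algorithm attains the exponent $L\sigma^2\sqrt d/\eps$ when $\eps\le 1/(L\sigma^2\sqrt d)$. Thus, at fixed accuracy, polynomial-time noise correction ends at $\sigma^2\approx1/(L\sqrt d)$. Finally, in Wasserstein distance, half-denoising is minimax optimal up to logarithmic factors among all samplers of polynomial cost.
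\end{abstract}

\section{Introduction}

A score-based generative model first learns a score function and then runs a sampler on it. The standard learning method is denoising score matching \citep{vincent}. It returns the score of the data with noise added, so a Langevin sampler built on it produces noisy data. Diffusion models get rid of the noise by learning the score at many noise levels, down to a very small one.

It would be much simpler if one level were enough. Walk-jump sampling \citep{saremi} applies the least-squares denoiser to a noisy sample. \citet{hyvarinen} observed that half of this step cancels the bias to first order, and built a noise-corrected Langevin algorithm on the observation. \citet{beyler} proved a Wasserstein error of order $\sigma^4$ for half-denoising on regular densities, and \citet{liang1,liang2} constructed denoisers of still higher order. These results are expansions in the noise level $\sigma$, and they leave the original question open. The noise level is fixed once the score has been learned, and the exact noisy-data score determines the clean distribution. Can a sampler actually produce that distribution, and how many evaluations of the score does it need?

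Here, we answer this question. The bias can be removed to any accuracy, but the cost is exponential, and we identify the exponent. For a bounded score, which is the assumption of \citet{hyvarinen}, our upper and lower bounds on the exponent agree up to logarithms. For a Lipschitz score they agree at high accuracy, and they locate the largest noise level that can be corrected in polynomial time. At a constant noise level, even a strongly log-concave target of condition number two needs at least $\exp(d^{1/2-o(1)})$ evaluations. With the clean score, or with scores at all noise levels, such targets are easy \citep{ccdr,openai}. The obstacle is neither mixing nor estimation error, since the sampler is given independent noisy samples and the exact score. The same construction shows that, in Wasserstein distance, polynomially many evaluations improve on a single half-denoising step by logarithmic factors at most.

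\section{Background}

We fix the notation and say what a sampler may do. The letters $c,C$ denote positive absolute constants that can change from line to line, and $c_r,C_r$ depend on $r$ only.

\subsection{Score functions and half-denoising}

Let $X$ have density $p$ on $\R^d$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and put $p_t=p*\varphi_t$ and $\Psi_t=\nabla\log p_t$, with $p_0=p$. The noisy density is $\tp=p_{\sigma^2}$ and the \emph{noisy-data score function} is $\tPsi=\Psi_{\sigma^2}$. Conditioning on $X+\sqrt tZ=y$, with $Z$ standard normal, we have the Tweedie--Miyasawa formula and its derivative:
\begin{gather}
\Psi_t(y)=(\E[X|y]-y)/t=\E[\Psi_0(X)|y],\label{tweedie}\\
t\nabla\Psi_t(y)=\Cov(X|y)/t-I=\Cov(\Psi_0(X),X|y).\label{tweedie2}
\end{gather}
Half-denoising maps $Y\sim\tp$ to $Y+\frac{\sigma^2}2\tPsi(Y)$. The noise-corrected Langevin algorithm, at its smallest step size, amounts to a Langevin run on $\tp$ followed by this map \citep{hyvarinen}.

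\subsection{Targets and samplers}

We consider positive densities with $\log p\in C^2$, in three classes:
\[
\cB(G):\ |\Psi_0|\le G,\qquad
\cS(L):\ \|\nabla^2\log p\|\le L,\qquad
\cS_+(L):\ \tfrac L2I\preceq-\nabla^2\log p\preceq LI .
\]
The norm of a symmetric tensor $T$ is $\|T\|=\sup_{|v|=1}|T[v,\dots,v]|$. We write
\[
A=L\sigma^2\sqrt d .
\]
Returning a noisy sample unchanged has total variation (TV) error at most $\sigma G/2$ on $\cB(G)$ and at most $A/2$ on $\cS(L)$, by Lemma~\ref{reg}.

A \emph{sampler with budget $N\ge1$} is a randomized algorithm that receives $N$ independent samples from $\tp$, queries $\tPsi$ at up to $N$ adaptively chosen points, and outputs a point of $\R^d$. The answers are exact, and the computation between queries is unrestricted. The free samples stand for an ideal Langevin run, so that only the cost of noise correction is measured. We denote by $N(\mathcal P,\eps)$ the least budget with which a sampler has TV error at most $\eps$ on every $p\in\mathcal P$. Throughout, $0<\eps\le1/20$.

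\subsection{The Ornstein--Uhlenbeck operator}

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|_1,\|\cdot\|_2$ the norms of $L^1(\gamma),L^2(\gamma)$. Put
\[
\OU=-\Delta+z\cdot\nabla,\qquad T_\rho g(z)=\E\, g(\rho z+\sqrt{1-\rho^2}\,Z).
\]
Hermite polynomials of degree $j$ are eigenfunctions of $\OU$ with eigenvalue $j$, and of $T_\rho$ with eigenvalue $\rho^j$. We will also use the integrated Bochner identity. If $V\in C^2$ has bounded Hessian, $e^{-V}$ is integrable, and $u\in L^2(e^{-V})$ is a $C^1$ vector field with bounded Jacobian, then
\begin{equation}\label{bochner}
\int(\operatorname{div}u-u\cdot\nabla V)^2e^{-V}=\int\big(\tr[(\nabla u)^2]+u\cdot\nabla^2V\,u\big)e^{-V}.
\end{equation}

\section{Noise correction to arbitrary accuracy}

\subsection{Proposed algorithm}

We begin by adding \emph{more} noise to a noisy sample, which gives $y\sim p_{2\sigma^2}$. It then suffices to sample $X$ given $y$. Let $b=\tPsi(y)$ and $x_*=y+2\sigma^2b$. In the coordinates $x=x_*+\sqrt2\sigma z$, this posterior is $g\,d\gamma$, where
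\begin{equation}\label{gdef}
g(z)\propto p(x_*+\sqrt2\sigma z)\,e^{-\sqrt2\sigma\, b\cdot z},\qquad\int g\,d\gamma=1 .
\end{equation}
Put $H(z)=\E g(z+Z/\sqrt2)$. Completing the square gives
\begin{equation}\label{Hdef}
\nabla\log H(z)=\sqrt2\sigma\big[\tPsi(y+\sigma^2b+\sqrt2\sigma z)-b\big],
\end{equation}
and for $\rho^2\le1/2$ we have $T_\rho g(z)=\E H(\rho z+\sqrt{1/2-\rho^2}\,Z)$. Because of the extra noise, one noise level gives access to $T_\rho g$ for a whole interval of $\rho$. We extrapolate from there towards $\rho=1$.

For an integer $n\ge3$, define the filter
\[
\Phi(\lambda)=\exp\big(-(\lambda/n)^k\big),\qquad k=\lceil\log n\rceil .
\]
Lemma~\ref{quad} gives explicit nodes $\rho_0,\dots,\rho_{6n}\in[0,1/200]$ and real weights $c_i$ with $\sum_ic_iT_{\rho_i}\approx\Phi(\OU)$. Given two further integers $M$ and $J$, the algorithm is as follows.
\begin{enumerate}
\item Form $y$, $b$ and $x_*$. Draw $z_1,\dots,z_M,Z_1,\dots,Z_M$ independently from $\gamma$.
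\item Using (\ref{Hdef}), approximate $H(z)/H(0)$ by $\hat H(z)=\exp\big(\frac1J\sum_{j=1}^Jz\cdot(\nabla\log H)(jz/J)\big)$, and compute
\begin{equation}\label{weights}
W_l=\Big[\frac1M\sum_{l'=1}^M\sum_{i=0}^{6n}c_i\,\hat H\big(\rho_iz_l+\sqrt{1/2-\rho_i^2}\,Z_{l'}\big)\Big]_+ .
\end{equation}
\item Choose $l$ with probability proportional to $W_l$ (arbitrarily if all weights vanish). Output $x_*+\sqrt2\sigma z_l$.
\end{enumerate}
This uses one noisy sample and $1+(6n+1)M^2J$ queries, with $O(d)$ arithmetic operations per query.

\subsection{Theoretical analysis}

\subsubsection{Semi-heuristic argument}

The following calculation predicts the exponents, although it proves nothing. Multiply a density by a ripple of amplitude $\eps$ and frequency $\xi$. The score changes by about $\eps|\xi|$. If the ripple is spread randomly over all directions, the Hessian changes by only about $\eps|\xi|^2/\sqrt d$ in operator norm. The classes $\cB(G)$ and $\cS(L)$ therefore allow $|\xi|^2\approx G^2/\eps^2$ and $|\xi|^2\approx L\sqrt d/\eps$. Noise damps the ripple by $e^{-\sigma^2|\xi|^2/2}$, which suggests the exponents
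\[
n_\cB=\sigma^2G^2/\eps^2,\qquad n_\cS=L\sigma^2\sqrt d/\eps .
\]

Two things are missing. For a lower bound, damping is no obstacle in itself, because an exact oracle reports a tiny ripple as accurately as a large one. We therefore cover the ripple with a second one of lower frequency, and show by a rank argument that no linear combination of few queries separates the two, however large its coefficients. For an upper bound, $\|g\|_2$ can be exponentially large, so the usual $L^2$ theory of Hermite expansions loses too much. We instead work in a norm weighted by $1/g$. There $\OU$ is not self-adjoint, but its numerical range lies in a parabolic region on which $\Phi$ is bounded.

\subsubsection{Rigorous analysis}

The first theorem is proven in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound]\label{upper}
For suitable $n,M,J$, the algorithm has TV error at most $\eps$ with the following budgets.
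\begin{enumerate}
\item $N(\cB(G),\eps)\le d\,\eps^{-C}\exp\big(Cn_\cB+C\sigma^2G^2\log^2(2+\sigma G)\big)$.
\item If $L\sigma^2\le1/16$ and $\eps\ge e^{-d}$, then
$N(\cS(L),\eps)\le d\,\eps^{-C}\exp\big(Cn_\cS+CA^2\log^2(2+A)\big)$.
\end{enumerate}
\end{theorem}

Our main result, proven in Appendix~\ref{app:lower}, is that every sampler pays an exponential price.

\begin{theorem}[Lower bound]\label{lower}\leavevmode
\begin{enumerate}
\item If $d\ge(1+\sigma^2G^2)\,n_\cB$, then
\[
N(\cB(G),\eps)\ge c\,\eps\exp\Big(\frac{c\,n_\cB}{\log(2+n_\cB)}\Big).
\]
\item If $L\sigma^2\le1$, then
\[
N(\cS_+(L),\eps)\ge c\,\eps\,d^{-3}\exp\Big(c\min\Big\{d,\ \frac{n_\cS}{\sqrt{\log(2+n_\cS)}}\Big\}\Big).
\]
\item Let $r\ge3$, $L\sigma^2\le1$ and $\eps\ge d^{-1/2}$. Restrict $\cS_+(L)$ to smooth targets with $\|\nabla^j\log p\|\le L^{j/2}$ for $3\le j\le r$. The budget must still be at least $c_r\eps\,d^{-3}\exp(c_rn_\cS/\sqrt{\log d})$.
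\end{enumerate}
\end{theorem}

For bounded scores in high dimension, the two theorems determine the exponent up to logarithmic factors. For Lipschitz scores they do so when $\eps\le1/A$ and $n_\cS\le d$. In particular, at fixed accuracy the cost is polynomial in $d$ if $A\le\sqrt{\log d}/\log\log d$, and superpolynomial if $A\ge\log^2d$. The critical noise level is thus $\sigma^2\approx1/(L\sqrt d)$. Up to logarithms, this is where the uncorrected noisy sample stops being accurate. Part 3 shows that bounding any fixed number of further derivatives does not move the threshold.

\subsection{Special case: Half-denoising in Wasserstein distance}

In Wasserstein distance, correction does help. For the Gaussian $\mathcal N(0,I/L)$, both the noisy sample and its full denoising have error of order $\sigma^2\sqrt{Ld}$ \citep{beyler}. Half-denoising gains a factor $\sqrt{L\sigma^2}$ on all of $\cS(L)$, and it is hard to gain more. The proof is in Appendix~\ref{app:half}.

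\begin{theorem}[Optimality of half-denoising]\label{half}
Let $L\sigma^2\le1/2$.
\begin{enumerate}
\item For every $p\in\cS(L)$, half-denoising has $W_2$ error at most $L\sigma^3\sqrt d$.
\item Let $\ell=\log(Nd/(L\sigma^2))$ and $d\ge C\ell$. Every sampler with budget $N$ has $W_1$ error, and hence $W_2$ error, at least $cL\sigma^3\sqrt d/\ell^2$ on some $p\in\cS_+(L)$.
\end{enumerate}
\end{theorem}

This is consistent with the $\sigma^4$ rate of \citet{beyler}, whose constant involves third derivatives of $\log p$.

\section{Related methods and future directions}

The closest upper bounds are those of \citet{hyvarinen}, \citet{beyler} and \citet{liang1,liang2}, which concern expansions of fixed order in $\sigma$. The closest lower bound we know is due to \citet{xun}. They show that diffusion sampling with polynomially many queries needs $\tilde\Omega(\sqrt d)$ noise levels, using multimodal targets and an oracle that hides information in its errors. Score error is also central in \citet{wang} and \citet{gu}. Our oracle is exact and our targets can be strongly log-concave. For the same reason, the logarithmic rates of statistical deconvolution \citep{carroll,fan} do not imply Theorem~\ref{lower}. For Gaussian targets, \citet{liu} shows that smoothed scores can even be more informative than clean ones.

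Several ingredients are borrowed. Adding noise in order to extrapolate back is the idea of SIMEX \citep{cook}. The posterior (\ref{gdef}) is the one used by the proximal sampler \citep{lee}, and our last step is ordinary importance resampling. The weighted norm follows \citet{davies}, and we control the filter in it by the theorem of \citet{crouzeix}. Gaussian priors under adaptive linear observations are classical in information-based complexity \citep{traub}. Our rank argument is related to Sylvester's catalecticant bound and to rank bounds for perturbed identity matrices \citep{alon}; \citet{eldan} use the difficulty of approximating radial functions by ridge functions for a different purpose. The coupling in Theorem~\ref{half}(1) is that of \citet{beyler}.

One gap remains beyond logarithms. For Lipschitz scores and $\eps>1/A$, we only place the exponent between $A/\eps$ and $A^2$. At constant noise and accuracy, this means between $\sqrt d$ and $d$. It would also be interesting to know the cost with two or a few noise levels. Our algorithm is meant to establish the exponent, and its constants are far too large for practical use.

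\section{Conclusion}

The noisy-data score function at one noise level suffices for sampling the clean distribution to any accuracy. In the worst case, however, reducing the TV error much below the bias of the noisy sample requires exponentially many evaluations, even if the score is known exactly. In Wasserstein distance, a single half-denoising step already achieves nearly all that polynomial effort can achieve for Lipschitz scores. To do substantially better, one needs further noise levels or further structure in the data.

\appendix

\section{Main proof of Theorem~\ref{upper}}\label{app:upper}

We use the lemmas of Appendix~\ref{app:upperlem}. By Lemma~\ref{local}, outside an event of probability $\eps/10$ for $y$, there is a $K$-Lipschitz function $f$ with $\|g-e^f\|_2\le\eps/100$. Here $K=3\sigma G$ in case 1. In case 2, $K=CA$ and $\|\nabla^2f\|\le CL\sigma^2$. Fix such a $y$. Take
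\[
n=\big\lceil C\big(\log(1/\eps)+K^2\log^2(2+K)+Q\big)\big\rceil,\qquad M=\lceil e^{64n}\rceil,
\]
where $Q=K^2/\eps^2$ in case 1 and $Q=K/\eps$ in case 2. For $C$ large we have $n\ge4k^2K^2$.

\paragraph{Filtering.}
Lemma~\ref{jackson} gives $\|e^f-\Phi(\OU)e^f\|_1\le\eps/10$. Since $I-\Phi(\OU)$ is a contraction on $L^2(\gamma)$,
\[
\|g-\Phi(\OU)g\|_1\le\eps/5 .
\]
Gaussian concentration and Jensen's inequality give $\int e^{2f}d\gamma\le e^{2K^2}(\int e^fd\gamma)^2$. Hence $\|g\|_2\le2e^{K^2}\le e^{n/2}$.

\paragraph{Monte Carlo.}
Let $W_l^\circ$ be the average in (\ref{weights}) with $H$ in place of $\hat H$ and without the positive part. Its mean given $z_l$ is $\sum_ic_iT_{\rho_i}g(z_l)$. Every evaluation point has law $\mathcal N(0,I/2)$. Under this law $H$ has mean one and second moment at most $\|g\|_2^2$. By Lemma~\ref{quad},
\[
\E|W_l^\circ-g(z_l)|\le\eps/5+\big(2e^{-n}+e^{31n}/\sqrt M\big)\|g\|_2\le\eps/5+3e^{-n/2}.
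\]

\paragraph{Line integrals.}
By (\ref{Hdef}) and Lemma~\ref{reg}, $\|\nabla^2\log H\|\le n$. Thus $|\log(H(0)\hat H(z)/H(z))|\le n|z|^2/J$. By Markov's inequality there is an event $\cE$, of probability at least $1-e^{-n}$, on which all evaluation points satisfy $|z|^2\le d(6n+1)M^2e^n$. With $J=\lceil de^{Cn}\rceil$, on $\cE$ we have $|H(0)\hat H/H-1|\le e^{-32n}$ at all these points.

Put $W_l'=H(0)W_l$ on $\cE$ and $W_l'=[W_l^\circ]_+$ otherwise. Resampling with the weights $W'$ agrees with the algorithm on $\cE$. Since $g\ge0$,
\[
\E|W_l'-g(z_l)|\le\eps/5+4e^{-n/2}.
\]

\paragraph{Putting the results together.}
Let $\psi$ take values in $[0,1]$. The $W'$-weighted average of the $\psi(z_l)$ differs from $\frac1M\sum_lW_l'\psi(z_l)$ by at most $|1-\frac1M\sum_lW_l'|$. Its expectation therefore differs from $\int\psi g\,d\gamma$ by at most
\[
2\max_l\E|W_l'-g(z_l)|+\|g\|_2/\sqrt M .
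\]
Averaging the posterior over $y$ gives $p$. Including the two exceptional events, the TV error is at most $\eps/2+10e^{-n/2}\le\eps$. The number of queries is at most $de^{Cn}$. $\square$

\section{Lemmas used in Theorem~\ref{upper}}\label{app:upperlem}

The first lemma collects standard facts.

\begin{lemma}\label{reg}
If $p\in\cB(G)$, then $\sigma^2\|\nabla\tPsi\|\le1+\sigma^2G^2$ and $\mathrm{TV}(p,\tp)\le\sigma G/2$. If $p\in\cS(L)$, then
\[
\E|\Psi_0(X)|^2\le Ld,\qquad \E e^{|\Psi_0(X)|^2/(4L)}\le2^{d/2},\qquad\mathrm{TV}(p,\tp)\le A/2,
\]
and for $Lt\le1/2$,
\begin{equation}\label{close}
\|\nabla\Psi_t\|\le2L,\qquad|\Psi_t(y)-\Psi_0(y)|\le L\,\E[|X-y|\mid y]\le Lt|\Psi_t(y)|+L\sqrt{2td}.
\end{equation}
\end{lemma}

\noindent Proof: In the bounded case, (\ref{tweedie2}) shows that $\lambda=\sigma^2\|\nabla\tPsi(y)\|$ satisfies $\lambda\le\sigma G\sqrt{1+\lambda}$, so $\lambda\le1+\sigma^2G^2$. Also $\int|\tp-p|\le\sigma\E\int|Z\cdot\nabla p|\le\sigma G$.

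In the Lipschitz case, integrate $p(x+v)\ge p(x)\exp(v\cdot\Psi_0(x)-L|v|^2/2)$ over $x$ to get $\E e^{v\cdot\Psi_0(X)}\le e^{L|v|^2/2}$. Expanding at $v=0$ gives the first bound. Averaging over $v\sim\mathcal N(0,I/(2L))$ gives the second. Identity (\ref{bochner}) with $V=-\log p$ and $u=\nabla V$ gives $\int(\Delta p)^2/p\le2L^2d$. The heat equation then gives $\int|\tp-p|\le\frac{\sigma^2}2\int|\Delta p|\le A$.

Finally, the posterior potential has Hessian between $(1/t-L)I$ and $(1/t+L)I$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, $\Cov(X|y)$ lies between $tI/(1+Lt)$ and $tI/(1-Lt)$. Now (\ref{close}) follows from (\ref{tweedie}) and (\ref{tweedie2}). $\square$

\begin{lemma}\label{local}
Let $g$ be as in (\ref{gdef}). In case 1 of Theorem~\ref{upper}, $f=\log g$ satisfies $|\nabla f|\le3\sigma G$. In case 2, with probability at least $1-\eps/10$ over $y$, there is $f\in C^2$ with $|\nabla f|\le CA$, $\|\nabla^2f\|\le CL\sigma^2$ and $\|g-e^f\|_2\le\eps/100$.
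\end{lemma}

\noindent Proof: Let $F=\log g$, so that $\nabla F(z)=\sqrt2\sigma(\Psi_0(x_*+\sqrt2\sigma z)-b)$. Case 1 follows because $|b|\le G$.

In case 2, $\|\nabla^2F\|\le\delta:=2L\sigma^2\le1/8$. Write $y=X+\sqrt2\sigma Z$. Since $\eps\ge e^{-d}$, Lemma~\ref{reg} shows that $|\Psi_0(X)|\le C\sqrt{Ld}$ and $|Z|\le C\sqrt d$ with probability at least $1-\eps/10$. Then $|\Psi_0(y)|\le C\sqrt{Ld}$, and (\ref{close}) gives $|b|\le C\sqrt{Ld}$. For every $y$ with this last property,
\[
|\nabla F(0)|\le\sqrt2\sigma\big(3L\sigma^2|b|+L\sigma\sqrt{2d}\big)\le C\delta\sqrt d .
\]
It follows that $|F(z)-F(0)|\le|z|^2/8+Cd$, and then $\int e^Fd\gamma=1$ implies $F(0)\le Cd$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Put
\[
f(z)=F(0)+\chi(|z|/R)\,(F(z)-F(0)).
\]
Both $e^f$ and $e^F$ are at most $e^{Cd+|z|^2/8}$, and they agree for $|z|\le R$. So $\|e^F-e^f\|_2^2\le e^{Cd-R^2/8}$. This is at most $(\eps/100)^2$ when $R$ is a large constant times $\sqrt d$. On $|z|\le2R$ we have $|F-F(0)|\le C\delta R^2$ and $|\nabla F|\le C\delta R$, which gives the bounds on the derivatives of $f$. $\square$

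\begin{lemma}\label{jackson}
Let $f\in C^2$ satisfy $|\nabla f|\le K$ and $\int e^fd\gamma\le2$, and let $n\ge4k^2K^2$. Then
\[
\|e^f-\Phi(\OU)e^f\|_1\le CK/\sqrt n .
\]
If moreover $\|\nabla^2f\|\le\delta$, the left side is at most $C(\delta\sqrt d+K\sqrt{1+\delta})/n$.
\end{lemma}

\noindent Proof: Let $d\nu=e^fd\gamma$ and $\langle u,v\rangle_*=\int u\bar ve^{-f}d\gamma$. By Cauchy--Schwarz, $\|u\|_1\le\sqrt2\|u\|_*$. For a complex polynomial $u$, write $u=e^fh$, so that $\|u\|_*=\|h\|_{L^2(\nu)}$. Gaussian integration by parts gives
\begin{equation}\label{form}
\langle\OU u,u\rangle_*=\int\nabla u\cdot\nabla\bar h\,d\gamma=\int|\nabla h|^2d\nu+\int h\,\nabla f\cdot\nabla\bar h\,d\nu .
\end{equation}
The polynomials of any bounded degree form a finite-dimensional space invariant under $\OU$. By (\ref{form}), the numerical range of $\OU$ on this space, for $\langle\cdot,\cdot\rangle_*$, lies in
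\[
\Omega=\{E+\zeta:\ E\ge0,\ \zeta\in\mathbb C,\ |\zeta|\le K\sqrt E\}.
\]

We claim that the entire function $\Theta(\lambda)=(1-\Phi(\lambda))(n+\lambda)/\lambda$ satisfies $|\Theta|\le4$ on $\Omega$. For $|\lambda|\le n$ this follows from $|1-\Phi(\lambda)|\le2|\lambda|/n$. If $\lambda=E+\zeta\in\Omega$ has $|\lambda|>n$, then $K\le\sqrt n/(2k)$ forces $E\ge n/2$. Hence $|\zeta|/E\le1/k$ and $|\arg\lambda|\le\pi/(2k)$. So $|\Phi(\lambda)|\le1$, and the claim follows.

The theorem of \citet{crouzeix} states that, for an operator $T$ on a finite-dimensional Hilbert space and an entire function $\Theta$, the norm of $\Theta(T)$ is at most $1+\sqrt2$ times the maximum of $|\Theta|$ on the numerical range of $T$. Therefore, for every real polynomial $u$,
\[
\|u-\Phi(\OU)u\|_*\le10\|v\|_*,\qquad\text{where } v=\OU(n+\OU)^{-1}u .
\]
Now write $v=e^fh$ and pair the equation $(n+\OU)v=\OU u$ with $v$. Using (\ref{form}) and $K^2\le n$,
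\[
\frac n2\int h^2d\nu+\frac12\int|\nabla h|^2d\nu\le\langle\OU u,v\rangle_*=\int\nabla u\cdot\nabla h\,d\gamma .
\]
The right side is at most $\|\OU u\|_*\|h\|_{L^2(\nu)}$, and also at most $\|\nabla u\|_*\|\nabla h\|_{L^2(\nu)}$. Thus
\begin{equation}\label{jack}
\|u-\Phi(\OU)u\|_1\le C\|\nabla u\|_*/\sqrt n,\qquad\|u-\Phi(\OU)u\|_1\le C\|\OU u\|_*/n .
\end{equation}

Polynomials are dense in the Gaussian Sobolev spaces $W^{1,8}(\gamma)$ and $W^{2,8}(\gamma)$. The functions $e^{-f}$ and $|z|$ have all moments, and $\Phi(\OU)$ is bounded on $L^2(\gamma)$. By H\"older's inequality, the two bounds in (\ref{jack}) therefore extend to these two spaces respectively. Take $u=e^f$. Then $\|\nabla u\|_*^2\le2K^2$. If $\|\nabla^2f\|\le\delta$, identity (\ref{bochner}) with the field $\nabla f$ and $V=|z|^2/2-f$ gives $\|\OU u\|_*^2\le2(\delta^2d+(1+\delta)K^2)$. $\square$

\begin{lemma}\label{quad}
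There are $\rho_0,\dots,\rho_{6n}\in[0,1/200]$ and real $c_i$ with $\sum_i|c_i|\le e^{31n}$ such that $\sum_ic_iT_{\rho_i}-\Phi(\OU)$ has norm at most $2e^{-n}$ on $L^2(\gamma)$.
\end{lemma}

\noindent Proof: Let $D=6n$, and let $\sum_j\beta_{ij}t^j$ be the $i$th Lagrange polynomial for the nodes $0,1/D,\dots,1$. Then
\[
\sum_{i,j}|\beta_{ij}|\le\sum_i\frac{2^DD^D}{i!(D-i)!}\le(4e)^D .
\]
Put $\rho_i=i/(200D)$ and $c_i=\sum_{j<3n}\Phi(j)\,200^j\beta_{ij}$. Then $\sum_i|c_i|\le(4e)^{6n}200^{3n}\le e^{31n}$. Interpolation is exact up to degree $D$, so $\sum_ic_i\rho_i^j$ equals $\Phi(j)$ for $j<3n$ and vanishes for $3n\le j\le D$. For $j>D$ its modulus is at most $(4e)^{6n}200^{-3n}\le e^{-n}$. Finally, $\Phi(j)\le\exp(-3^k)\le e^{-n}$ for $j\ge3n$. $\square$

\section{Main proof of Theorem~\ref{lower}}\label{app:lower}

\paragraph{The random target.}
Fix integers $r\ge2$, $m\ge2$ and $B\ge1$ with $mB\le d$. Fix $R\ge\sigma$ and $\kappa>0$ with $\theta:=\sigma^2\kappa^2\le1$. Let $\xi,\xi'$ be independent and uniform on $\{\pm1\}^m$, and put $\omega=(\xi+\xi')/2$. Let $f$ (the signal) and $h$ (the cover) be independent centered real Gaussian fields on $\R^m$ with
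\[
\E f(x)f(x')=\E e^{\ii\kappa\xi\cdot(x-x')},\qquad\E h(x)h(x')=\E e^{\ii\kappa\omega\cdot(x-x')}.
\]
Both are trigonometric polynomials of unit variance. Note that $|\xi|^2=m$, whereas $|\omega|^2$ is binomial with mean $m/2$.

Take independent copies $(f_b,h_b)$, $b=1,\dots,B$. Let $\Lambda=C_r\sqrt{m\log m}\ge1$, and let $\cG_b$ be the event that
\[
\sup_x\|\nabla^jf_b(x)\|\le\Lambda\kappa^j\quad\text{and}\quad\sup_x\|\nabla^jh_b(x)\|\le\Lambda\kappa^j\qquad(0\le j\le r).
\]
By Lemma~\ref{sup}, $\Prob(\cG_b)\ge1-e^{-m}$. Put $\cG=\bigcap_b\cG_b$. Split the first $mB$ coordinates of $x\in\R^d$ into blocks $x^1,\dots,x^B\in\R^m$. For an amplitude $a>0$ with $\alpha:=a\Lambda\le1/4$, define
\begin{equation}\label{hard}
g_b=1+a(f_b+h_b),\qquad p(x)\propto\varphi_{R^2}(x)\prod_bg_b(x^b).
\end{equation}
We call $p$ \emph{good} when $\cG$ holds. In that case
\begin{equation}\label{good}
\tfrac12\le g_b\le\tfrac32,\qquad|\nabla\log g_b|\le4\alpha\kappa,\qquad\|\nabla^2\log g_b\|\le8\alpha\kappa^2,\qquad\|\nabla^j\log g_b\|\le C_r\alpha\kappa^j\quad(j\le r).
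\end{equation}

Let $\tau=R^2/(R^2+\sigma^2)$, $s=\tau\sigma^2\ge\sigma^2/2$, and $Pu=u*\varphi_s$. Convolving the right side of (\ref{hard}) with the noise gives
\begin{equation}\label{noisyhard}
\varphi_{R^2+\sigma^2}(y)\prod_bPg_b(\tau y^b).
\end{equation}
We give the sampler a stronger oracle, which at $y$ returns the value and gradient of every $Pg_b$ at $\tau y^b$. These determine $\tPsi(y)$.

\begin{proposition}\label{core}
Suppose $N\le c_r\,a\,(mB)^{-2}e^{\theta m/32}$. Every sampler with budget $N$ and the stronger oracle has $W_1$ error at least $a\sqrt B/(2\kappa\Lambda)$ on some good target. If $a\sqrt B\le1$, it has TV error at least $a\sqrt B/10$ on some good target.
\end{proposition}

\noindent Proof: Put $\eta=N(mB)^2e^{-\theta m/32}\le c_ra$. Implied constants depend only on $r$. Note that $\Prob(\cG^c)\le Be^{-m}\le1/2$. We compare the statistic
\[
S(x)=B^{-1/2}\sum_bf_b(x^b)
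\]
at the sampler's output $\hat X$ and at a true sample $X\sim p$. On $\cG$, the function $S$ is $\kappa\Lambda$-Lipschitz and $|S|\le\sqrt B\Lambda$.

\emph{The noisy samples are nearly Gaussian.} The operator $P$ multiplies $e^{\ii\kappa v\cdot x}$ by $q^{|v|^2}$, where $q=e^{-s\kappa^2/2}\le e^{-\theta/4}$. So at every point,
\[
\Var P(f+h)=q^{2m}+\Big(\frac{1+q^2}2\Big)^m\le2e^{-\theta m/5}.
\]
Hence $\Delta_b=\int|Pg_b(\tau y)-1|\,\varphi_{R^2+\sigma^2}(y)\,dy$ satisfies $\E\Delta_b\le e^{-\theta m/10}$. The normalizing constant $Z_b=\int g_b\varphi_{R^2}$ satisfies $|Z_b-1|\le\Delta_b$. By (\ref{noisyhard}), on $\cG$ we have $\mathrm{TV}(\tp,\varphi_{R^2+\sigma^2})\le\sum_b\Delta_b$.

Let $X^\circ$ be the output when the noisy samples are replaced by independent draws from $\varphi_{R^2+\sigma^2}$. This experiment also makes sense outside $\cG$, if we extend the sampler arbitrarily, within its budget, to impossible answers. The two experiments can be coupled so that
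\begin{equation}\label{couple}
\Prob(\cG,\ \hat X\ne X^\circ)\le NBe^{-\theta m/10}.
\end{equation}

\emph{The sampler does not find the signal.} Condition on the sampler's own randomness, including the replacement draws. Let $\zeta_b$ be the standard Gaussian vector of coefficients of $(f_b,h_b)$, so that $f_b(x)=\langle e_x,\zeta_b\rangle$ for a unit vector $e_x$. Each query reveals $m+1$ linear functionals of each $\zeta_b$, and these are determined by the earlier answers. Let $\Pi_b$ be the orthogonal projection onto the span of all the functionals revealed in block $b$.

Orthonormalize the functionals in the order in which they are asked. By induction, each new coordinate is standard normal given the past. Moreover, given all the answers, the $\zeta_b$ are independent with laws $\mathcal N(\Pi_b\zeta_b,I-\Pi_b)$. In particular $\E|\Pi_b\zeta_b|^2\le N(m+1)$. Lemma~\ref{rank} holds for every choice of query points, and it says that
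\[
|\Pi_be_x|\le4\sqrt N\,e^{-\theta m/32}\qquad\text{for all }x .
\]
Take fresh standard Gaussian vectors $\zeta_b'$ and put
\[
U=B^{-1/2}\sum_b\big\langle e_{(X^\circ)^b},\ (I-\Pi_b)\zeta_b+\Pi_b\zeta_b'\big\rangle .
\]
Given the answers, $U$ is standard normal. Also
\[
\E|S(X^\circ)-U|\le\sqrt B\cdot4\sqrt Ne^{-\theta m/32}\cdot\sqrt{2N(m+1)}=O(\eta).
\]
Let $\psi(t)$ be $t$ or $\sin t$. Then $\E\psi(U)=0$, so $|\E[\psi(U);\cG]|\le\sqrt{Be^{-m}}$ by Cauchy--Schwarz. Together with (\ref{couple}), this gives
\begin{equation}\label{algside}
\E[\psi(S(\hat X))\mid\cG]=O(\eta).
\end{equation}

\emph{The target is correlated with the signal.} Let $\chi(t)$ be $t$ or $e^{\ii t/\sqrt B}$, and let $V$ be standard normal. For each $x$, the values $f_b(x)$ and $h_b(x)$ are independent standard normals. Therefore
\[
\E\Big[\frac1{Z_b}\int\chi(f_b)\,g_b\,\varphi_{R^2}\ \Big|\ \cG_b\Big]=\E[\chi(V)(1+aV)]+O(\Lambda e^{-\theta m/10}).
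\]
Indeed, dropping the factor $1/Z_b$ costs at most $\Lambda|Z_b-1|$ on $\cG_b$. Dropping the conditioning then costs $O(e^{-m/2})$ by Cauchy--Schwarz.

The main term is $a$ for the first choice of $\chi$. For the second it is $w=e^{-1/(2B)}(1+\ii a/\sqrt B)$, and $|w|\le1$. The blocks remain independent given $\cG$, so
\begin{equation}\label{trueside}
\E[S(X)\mid\cG]=a\sqrt B+O(\eta),\qquad\E[e^{\ii S(X)}\mid\cG]=w^B+O(\eta).
\end{equation}
If $a\sqrt B\le1$, then
\[
\operatorname{Im}w^B\ge e^{-1/2}\sin\big(B\arctan(a/\sqrt B)\big)\ge e^{-1/2}\sin(1)\,\frac\pi4\,a\sqrt B\ge0.4\,a\sqrt B .
\]
Now compare (\ref{algside}) with (\ref{trueside}) and take $c_r$ small. For some good target, the means of $S$ under the two laws differ by at least $a\sqrt B/2$. If $a\sqrt B\le1$, then for some good target the means of $\sin S$ differ by at least $a\sqrt B/5$. These give the two claims. $\square$

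\medskip
To prove the theorem we take $a=20\eps/\sqrt B$, so that the proposition gives TV error at least $2\eps$. Unless stated otherwise, $r=2$. If the value of $m$ chosen below is smaller than $2$, the claimed bound is less than one for small enough constants, and there is nothing to prove.

\paragraph{Part 2.}
Take $R^2=4/(3L)$, $\kappa=1/\sigma$, $B=\lfloor d/m\rfloor$ and
\[
m=\min\big\{d,\ \lfloor c\,n_\cS/\sqrt{\log(2+n_\cS)}\rfloor\big\}.
\]
Then $\alpha\le C\eps m\sqrt{\log m}/\sqrt d\le L\sigma^2/32$ for small $c$. The Hessian of $\sum_b\log g_b$ is block diagonal, and its norm is at most $L/4$ by (\ref{good}). So every good target lies in $\cS_+(L)$. By Proposition~\ref{core}, error $\eps$ requires $N>c\,a\,d^{-2}e^{m/32}\ge c\,\eps\,d^{-3}e^{m/32}$.

\paragraph{Part 3.}
Keep the same $R$ and $B$, but take $\kappa=\sqrt L$, so that $\theta=L\sigma^2$. Take $m=\lfloor c_r\sqrt d/(\eps\sqrt{\log d})\rfloor$, which is at most $d$. Then $\alpha$ is as small a constant as we wish. For $j\ge2$, the $j$th derivative of a sum over disjoint blocks has norm at most the largest norm in a block. So (\ref{good}) gives all the required derivative bounds. Since $\theta m\ge c_rn_\cS/\sqrt{\log d}$, the claim follows as before.

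\paragraph{Part 1.}
Take $\kappa=1/\sigma$, $B=\lceil\sigma^2G^2\rceil$ and $m=\lfloor c\,n_\cB/\log(2+n_\cB)\rfloor$. Then $mB\le d$, and $20\eps\Lambda\le\sigma G/8$ for small $c$. Hence $\alpha\le1/8$. For a good target, $g=\prod_bg_b$ satisfies $2^{-B}\le g\le2^B$ and $|\nabla\log g|\le4\alpha\kappa\sqrt B\le G/2$.

The Gaussian factor in (\ref{hard}) has an unbounded score, so we modify the tails. Suppose a sampler with budget $N$ has error at most $\eps$ on $\cB(G)$. Let $w_R$ be the density proportional to $\exp(-\sqrt{1+|x/R|^2})$, and put
\[
p'\propto\varphi_{R^2}\,g+\beta w_R,\qquad\beta=\frac{\eps\,2^{-B}}{2(N+1)} .
\]
The score of $p'$ is a convex combination of the scores of the two terms. Therefore
\[
|\nabla\log p'(x)|\le\frac G2+\frac1R+\frac{2^B\varphi_{R^2}(x)}{\beta\,w_R(x)}\,\frac{|x|}{R^2}\le\frac G2+\frac{C(d,B,\beta)}R ,
\]
where the last step substitutes $x=Ru$. For large $R$, every good $p$ thus gives $p'\in\cB(G)$.

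By (\ref{noisyhard}), one query to the stronger oracle determines the noisy-data score of $p'$ at that point. Also $\mathrm{TV}(p,p')\le2^B\beta$. Running the sampler for $p'$ on noisy samples of $p$ therefore gives error at most $\eps+(N+1)2^B\beta<2\eps$ on every good $p$. Proposition~\ref{core} holds uniformly in $R$, so
\[
N>c\,a\,(mB)^{-2}e^{m/32}\ge c\,\eps\,(1+n_\cB)^{-5}e^{m/32}.
\]
Decreasing $c$ absorbs the polynomial factor. $\square$

\section{Lemmas used in Theorem~\ref{lower}}

\begin{lemma}\label{sup}
For $C_r$ large enough, $\Prob(\cG_b)\ge1-e^{-m}$.
\end{lemma}

\noindent Proof: By scaling, let $\kappa=1$. Let $u$ be $f$ or $h$, and let $j\le r$. Consider the Gaussian process $\nabla^ju(x)[v,\dots,v]$ indexed by $(x,v)\in[0,2\pi]^m\times S^{m-1}$. The vectors $\xi$ and $\omega$ have independent symmetric coordinates in $[-1,1]$, so their one-dimensional marginals have all moments bounded independently of $m$. The process therefore has variance at most $C_r$, and its increments have standard deviation at most $C_r(|x-x'|+|v-v'|)$. Its covering numbers at scale $t$ are at most $(C_r\sqrt m/t)^{2m}$. Dudley's entropy bound shows that the expected supremum of its modulus is at most $C_r\sqrt{m\log m}$. Gaussian concentration and a union bound over $u$ and $j$ finish the proof. $\square$

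\begin{lemma}\label{rank}
Let $y_1,\dots,y_N\in\R^m$, and let $\lambda(u)=\sum_j[c_jPu(y_j)+v_j\cdot\nabla Pu(y_j)]$ with arbitrary $c_j\in\R$ and $v_j\in\R^m$. Then for every $x$,
\[
\Cov\big(f(x),\lambda(f+h)\big)^2\le16Ne^{-\theta m/16}\,\Var\lambda(f+h).
\]
\end{lemma}

\noindent Proof: Put $F(u)=\sum_j(c_j+\ii\kappa\,v_j\cdot u)\,e^{\ii\kappa u\cdot y_j}$ for $u\in\R^m$. Then $\lambda$ maps the function $e^{\ii\kappa u\cdot x}$ to $q^{|u|^2}F(u)$. Hence
\begin{equation}\label{spectral}
|\Cov(f(x),\lambda(f+h))|\le q^m\E|F(\xi)|,\qquad\Var\lambda(f+h)=q^{2m}\E|F(\xi)|^2+\E\,q^{2|\omega|^2}|F(\omega)|^2 .
\end{equation}

Let $J=\lfloor e^{m/16}\rfloor$ and draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\{\pm1\}^m$. Consider the $J\times J$ matrix
\[
\Gamma_{ll'}=F\big((\xi_l+\xi_{l'})/2\big).
\]
Each term of $F$ contributes a matrix of rank at most two, so $\Gamma$ has rank at most $2N$. The sum of the moduli of the diagonal entries is at most the trace norm. Therefore
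\begin{equation}\label{trace}
\sum_l|F(\xi_l)|\le\sqrt{2N}\Big(\sum_{l,l'}|\Gamma_{ll'}|^2\Big)^{1/2}.
\end{equation}

Let $\cE$ be the event that $|(\xi_l+\xi_{l'})/2|^2\le3m/4$ for all $l\ne l'$. By Hoeffding's inequality, each pair violates this with probability at most $e^{-m/8}$, so $\Prob(\cE)\ge1/2$. The event is unchanged if one coordinate is flipped in all the $\xi_l$ at once. Thus each $\xi_l$ is still uniform given $\cE$. Take the expectation of (\ref{trace}) on $\cE$ and apply Cauchy--Schwarz:
\[
(\E|F(\xi)|)^2\le8N\Big(\frac1J\,\E|F(\xi)|^2+\E\big[|F(\omega)|^2;\ |\omega|^2\le3m/4\big]\Big).
\]
Multiply by $q^{2m}$, and use $q^{2m}\le q^{m/2}q^{2|\omega|^2}$ when $|\omega|^2\le3m/4$. By (\ref{spectral}), the squared covariance is at most $8N\max(1/J,q^{m/2})$ times the variance. Finally, $1/J\le2e^{-m/16}$ and $q^{m/2}\le e^{-\theta m/8}$. $\square$

\section{Proof of Theorem~\ref{half}}\label{app:half}

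\paragraph{Part 1.}
Let $T=\sigma^2$. By (\ref{close}), the probability flow $\dot x_t=-\frac12\Psi_t(x_t)$ is well defined on $[0,T]$. If $x_0\sim p$, then $x_t\sim p_t$, because the heat equation is the continuity equation of this flow. We have
\[
x_0-\Big(x_T+\frac T2\Psi_T(x_T)\Big)=\frac12\int_0^T\big(\Psi_t(x_t)-\Psi_T(x_T)\big)\,dt .
\]
By (\ref{tweedie}), Lemma~\ref{reg} and Jensen's inequality,
\[
\E|\Psi_t(x_t)-\Psi_0(x_t)|^2\le L^2td,\qquad\E|\Psi_t(x_t)|^2\le Ld .
\]
The second bound shows that $x_t-x_T$ has $L^2$ norm at most $(T-t)\sqrt{Ld}/2$. Insert $\Psi_0(x_t)$ and $\Psi_0(x_T)$ in the integrand. The $W_2$ error is then at most
\[
\frac L2\int_0^T\Big(\sqrt{td}+\frac{T-t}2\sqrt{Ld}+\sqrt{Td}\Big)dt=L\sigma^3\sqrt d\,\Big(\frac56+\frac{\sqrt{L\sigma^2}}8\Big)\le L\sigma^3\sqrt d .
\]

\paragraph{Part 2.}
Apply Proposition~\ref{core} with $r=2$, $R^2=4/(3L)$, $\kappa=1/\sigma$, $m=\lceil C\ell\rceil\le d$, $B=\lfloor d/m\rfloor$ and $a=L\sigma^2/(32\Lambda)$. As in Part 2 of Theorem~\ref{lower}, good targets lie in $\cS_+(L)$. Since $a\ge cL\sigma^2/d$ and $\ell\ge\log2$, the condition on $N$ holds when the constant in $m$ is large. The $W_1$ error on some good target is at least
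\[
\frac{a\sqrt B}{2\kappa\Lambda}\ge\frac{cL\sigma^3\sqrt d}{m^{3/2}\log m}\ge\frac{cL\sigma^3\sqrt d}{\ell^2}.\qquad\square
\]

\end{document}
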